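\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{exs}[theorem]{Examples}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\mean}[1]{\langle #1\rangle}

\title{Optimal conditioning of polynomial bases with a prescribed order of total positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Normalized bases that are totally positive of order 2 or 3 already preserve monotonicity or convexity, respectively. For polynomials of degree at most $n$ and the full order $n+1$, the Bernstein basis is known to be optimally conditioned, although its condition number is exponential in $n$. We treat every order $2\le r\le n+1$. For large $n$, the logarithm of the least condition number of a square collocation matrix is comparable to $r\log(e(n+1)/r)$, with absolute constants. The same holds for the reciprocals of the minimal singular value and of the minimal modulus of an eigenvalue. If $r$ is fixed and Lipschitz curves must also be reproduced with error at most $\omega$, where $C_r(\log n)/n\le\omega\le1$, then the logarithm of the least condition number is comparable to $\log n+1/\omega$. The best constants are not determined.
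\end{abstract}

\section{Introduction}

Total positivity explains why a curve inherits the shape of its control polygon, and for this reason it is a basic tool in approximation theory and computer aided geometric design (see \cite{cp1,cp2,k}). Let $\mathcal P_n$ be the space of polynomials of degree at most $n$ on $[-1,1]$, and let $u=(u_0,\ldots,u_n)$ be a basis of it. To increasing nodes $t_i\in[-1,1]$ there corresponds the \emph{collocation matrix}
\begin{equation}
A=(u_j(t_i))_{i,j}.
\end{equation}
We call $u$ \emph{normalized totally positive of order $r$} (NTP$_r$) if $\sum_ju_j=1$ and no collocation matrix has a negative minor of order at most $r$. For $r=n+1$ we write NTP.

The order measures how much shape is preserved. For an NTP$_r$ basis, a hyperplane that crosses the control polygon at most $r-1$ times crosses the curve no more often (see Chapter 5 of \cite{k}). Order 1 is the convex hull property, order 2 gives the preservation of monotonicity, and order 3 gives the preservation of convexity of planar curves. These properties persist when positive weights are introduced. The geometric role of the minors of low order is studied in \cite{ca,cgp}.

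For the full order, the best basis is known. Carnicer and Pe\~na \cite{cp1} proved that every NTP basis of $\mathcal P_n$ has the form $bK$, where $K$ is stochastic and totally positive and $b$ is the Bernstein basis,
\[
b_j(x)=2^{-n}\binom nj(1+x)^j(1-x)^{n-j},\qquad j=0,\ldots,n.
\]
Delgado and Pe\~na \cite{dp1,dp2,dp3} showed that, at any given $n+1$ nodes, no NTP basis has a larger minimal eigenvalue, a larger minimal singular value or a smaller condition number $\kappa_\infty$ than $b$. In \cite{dp3} this is proved for the normalized B-basis of an arbitrary space, and tensor products are treated in \cite{dop}. The optimum is nevertheless poor, since the condition number of $b$ grows like $2^n$ (see \cite{ly}). Without shape constraints, the least condition number of a basis of $\mathcal P_n$ grows like $\log n$ (see \cite{fo}). It is natural to ask whether the exponential growth is the price of the shape properties used in design, or only of the minors of very high order. The factorization $bK$ is not available for intermediate orders, and we know of no earlier result that answers this question.

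Here we answer it for all orders at once. We prove that, for large $n$ and $2\le r\le n+1$,
\begin{equation}\label{law1}
\inf\log\kappa_\infty(A)\asymp r\log\frac{e(n+1)}r,
\end{equation}
where the infimum is taken over all NTP$_r$ bases and all choices of $n+1$ nodes, and the implied constants are absolute. The same law governs the minimal singular value and the minimal modulus of an eigenvalue. Thus polynomial conditioning is possible exactly when $r$ stays bounded, and subexponential conditioning exactly when $r=o(n)$. For fixed $r\ge2$, the least value of $\kappa_\infty$ lies between $n^{r-1}$ and $n^{2r-1/2}$, up to powers of $\log n$.

A designer also wants the curve to stay near its control polygon. We measure this by
\[
\omega(u):=\min_{-1\le\xi_0\le\cdots\le\xi_n\le1}\ \max_{|x|\le1}\ \sum_{j=0}^n|\xi_j-x|\,u_j(x).
\]
If $P$ is any curve with Lipschitz constant 1, for instance a polygon with vertices $P(\xi_j)$ at minimizing abscissae $\xi_j$, then $\sum_jP(\xi_j)u_j$ lies within $\omega(u)$ of $P$. For fixed $r\ge2$, large $n$ and $C_r(\log n)/n\le\omega\le1$, we prove that the constraint $\omega(u)\le\omega$ changes \eqref{law1} into
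\begin{equation}\label{law2}
\inf\log\kappa_\infty(A)\asymp\log n+\frac1\omega ,
\end{equation}
with constants depending on $r$. In particular, for large $n$ there are convexity preserving bases that improve on every NTP basis both in conditioning and in $\omega(u)$.

The lower bounds come from an inequality for geometric means of quotients of Wronskians. The upper bounds come from perturbing a Cauchy kernel and counting complex zeros. Section 2 fixes the notation and develops these two tools. The bounds, together with \eqref{law1} and \eqref{law2}, are proved in Section 3. Section 4 contains examples, a discussion of endpoint interpolation and progressive iterative approximation, and some open questions.

\section{Basic notations and auxiliary results}

Unless otherwise stated, $2\le r\le n+1$ and
\[
N:=n+1,\qquad m:=r-1,\qquad \mu:=\log(eN/r)\ge1 .
\]
Since $r\mu$ increases with $r$, we have $\log N\le r\mu\le N$. The letters $c$ and $C$ denote positive absolute constants that may change at each occurrence, and $X\asymp Y$ means $cY\le X\le CY$. We write $T_k$ for the Chebyshev polynomials and refer to \cite{ri} for their classical properties.

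Let $A$ be a nonsingular stochastic $N\times N$ matrix. Its minimal singular value is $\sigma_{\min}(A)$, the minimal modulus of its eigenvalues is $\lambda_{\min}(A)$, and $\kappa_p(A):=\|A\|_p\|A^{-1}\|_p$. If $\chi$ is any of the five quantities
\begin{equation}\label{five}
1/\lambda_{\min},\quad 1/\sigma_{\min},\quad\kappa_1,\quad\kappa_2,\quad\kappa_\infty,
\end{equation}
then the usual inequalities between matrix norms give
\begin{equation}\label{norms}
1\le|\det A|^{-1/N}\le\chi(A)\le N^2\kappa_\infty(A),\qquad \kappa_\infty(A)\le\sqrt N/\sigma_{\min}(A).
\end{equation}
We denote by $\kappa(u)$ the least $\kappa$ such that $\max_j|c_j|\le\kappa\|\sum_jc_ju_j\|_\infty$ for all real $c_j$. For a nonnegative normalized basis and any $N$ nodes, $1\le\kappa(u)\le\kappa_\infty(A)$.

Means will be taken with respect to the arcsine distribution:
\[
\mean h:=\frac1\pi\int_{-1}^1\frac{h(x)}{\sqrt{1-x^2}}\,dx .
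\]
The logarithm of the modulus of a nonzero rational function is integrable, and $\mean{\log(1-x^2)}=-\log4$. The first lemma is classical.

\begin{lemma}\label{mahler}
Let $f\ne0$ be a polynomial of degree at most $d$, with coefficient $a$ at $x^d$ and with $|f|\le e^b$ on $[-1,1]$. Then:
\begin{itemize}
\item[(i)] $\mean{\log|f|}\ge\log(2^{-d}|a|)$. In particular, $\mean{\log|T_q'|}\ge\log q$.
\item[(ii)] If $x=(z+z^{-1})/2$ and $|z|=1/2$, then $\log|f(x)|\le d\log2+\frac23b+\frac13\mean{\log|f|}$.
\end{itemize}
\end{lemma}
\begin{proof}
The polynomial $f^*(z)=z^df((z+z^{-1})/2)$ satisfies $f^*(0)=2^{-d}a$. The function $\log|f^*|-b$ is subharmonic and nonpositive in the unit disk, and its mean on the circle is $\mean{\log|f|}-b$. Bound it by its Poisson integral, and observe that the Poisson kernel is at least $1/3$ for $|z|=1/2$.
\end{proof}

We normalize Wronskians by $W(f_1,\ldots,f_k):=\det\big(f_b^{(a-1)}/(a-1)!\big)_{1\le a,b\le k}$. For $J=\{j_1<\cdots<j_k\}$ we put $W_J:=W(u_{j_1},\ldots,u_{j_k})$, and $W_\emptyset:=1$. These are nonzero polynomials. If $u$ is NTP$_r$ and $|J|\le r$, then $W_J\ge0$ on $[-1,1]$, because $W_J$ is a limit of minors divided by Vandermonde determinants.

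Given $J=\{j_1<\cdots<j_m\}$ and $0\le k\le m$, let $J_k:=\{j_1,\ldots,j_k\}$ and
\[
L_kf:=\frac{W(u_{j_1},\ldots,u_{j_k},f)}{W_{J_k}},\qquad
S_k:=\sum_{j=0}^n|L_ku_j|=\sum_{j\notin J_k}\frac{W_{J_k\cup\{j\}}}{W_{J_k}} .
\]
Thus $S_0=1$, and $L_kf$ equals $f^{(k)}/k!$ plus a combination of lower derivatives of $f$.

The next lemma is the source of all our lower bounds, and its estimates do not involve the degree. It uses the Wronskian identity behind P\'olya's factorization of differential operators \cite{po}. Its spirit is that of Bernstein's theorem on regularly monotonic functions (see \cite{bo}), where signs of derivatives control their size.

\begin{lemma}\label{key}
Let $u$ be NTP$_{m+1}$, let $|J|=m$, and suppose that $\mean{\log W_J}\ge-D$ with $D\ge0$. Then:
\begin{itemize}
\item[(i)] $\mean{\log S_k}\le k\log\big(64(m^2+D)/k^2\big)$ for $1\le k\le m$.
\item[(ii)] If $m=1$, then $\mean{(1-x^2)S_1}\le D$.
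\end{itemize}
\end{lemma}
\begin{proof}
Fix $1\le k\le m$, put $I=J_{k-1}$, and let $R_j=W_{I\cup\{j\}}/W_{J_k}$ for $j\notin J_k$. Jacobi's identity for Wronskians gives
\[
R_j'=\pm k\,W_I\,W_{J_k\cup\{j\}}/W_{J_k}^2,
\]
with a sign that does not depend on $x$. So $R_j$ is a nonnegative rational function whose derivative has constant sign. It has no pole in $(-1,1)$, since its derivative would change sign there. Hence it is monotone on $(-1,1)$.

Let $F$ be 1 plus the sum of the increasing $R_j$, let $G$ be 1 plus the sum of the decreasing ones, and let $a_k=F+G-1$. Then $1\le F,G\le a_k$ and
\begin{equation}\label{ak}
a_k=S_{k-1}W_{J_{k-1}}/W_{J_k},\qquad F'-G'=kS_kW_{J_{k-1}}/W_{J_k}.
\end{equation}
With $h=\log(F/G)$ we obtain
\[
\frac{kS_k}{S_{k-1}}=\frac{F'-G'}{a_k}\le h',\qquad |h|\le\log a_k .
\]
The function $h$ has at most logarithmic singularities at $\pm1$. An integration by parts therefore yields
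\begin{equation}\label{parts}
\mean{(1-x^2)kS_k/S_{k-1}}\le\mean{(1-x^2)h'}=\mean{xh}\le\alpha_k:=\mean{\log a_k}.
\end{equation}
For $m=1$ we have $\alpha_1=-\mean{\log W_J}\le D$, which proves (ii).

Put $s_k=\mean{\log S_k}$ and $\Sigma=\alpha_1+\cdots+\alpha_m$. By \eqref{parts} and Jensen's inequality, $s_k-s_{k-1}\le\log(4\alpha_k/k)$. Summing, and using the arithmetic-geometric mean inequality and $k!\ge(k/e)^k$, we get
\begin{equation}\label{sk}
s_k\le k\log(4e\Sigma/k^2)\le4\sqrt{\Sigma/e}.
\end{equation}
The last bound is the maximum of the middle expression over $k>0$. On the other hand, the first formula of \eqref{ak} telescopes:
\[
\Sigma=\sum_{k=0}^{m-1}s_k-\mean{\log W_J}\le4m\sqrt{\Sigma/e}+D\le\frac\Sigma2+\frac{8m^2}e+D .
\]
Hence $4e\Sigma\le64(m^2+D)$, and (i) follows from \eqref{sk}.
\end{proof}

Write $u_j=\sum_k\gamma_{kj}T_k$ and $U:=(\gamma_{kj})$. The following result shows that a well conditioned basis has a Wronskian for which $D$ is small.

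\begin{lemma}\label{choice}
Let $u$ be a basis of $\mathcal P_n$. Every $W_J$ with $|J|=m$ has degree at most $d:=m(N-m)$, and one of them satisfies $\mean{\log|W_J|}\ge-m\log(2N\kappa(u))$.
\end{lemma}
\begin{proof}
Let $R=\{N-m,\ldots,n\}$ and expand $W_J$ by the Cauchy--Binet formula. The Wronskian of $(T_k)_{k\in R}$ has degree $d$ and leading coefficient $\prod_{k\in R}2^{k-1}\ge2^{d-m}$. All the other Wronskians in the expansion have lower degree. By Lemma \ref{mahler} (i),
\[
\mean{\log|W_J|}\ge\log\big(2^{-m}|\det U[R|J]|\big).
\]
The entries of $U^{-1}$ are the coefficients of the $T_k$ in the basis $u$, so they are bounded by $\kappa(u)$. We have $\sum_J\det U[R|J]\det U^{-1}[J|R]=1$ and $\binom Nm m^{m/2}\le N^m$. Hadamard's inequality now shows that $|\det U[R|J]|\ge(N\kappa(u))^{-m}$ for some $J$.
\end{proof}

The remaining three lemmas prepare the construction of good bases. The first concerns the change of variable of Kosloff and Tal-Ezer \cite{kt}.

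\begin{lemma}\label{map}
Let $0<\delta\le1$, $\phi(\theta):=\arccos(\cos\theta/\cosh\delta)$ and $Y:=\phi([0,\pi])$. Then:
\begin{itemize}
\item[(i)] In the strip $|\im\theta|<\delta$, the function $\phi$ is analytic, even and $2\pi$-periodic, and it satisfies $|\im\phi(\theta)|<\delta$ and $|\phi(\theta)-\dist(\re\theta,2\pi\mathbb Z)|\le C\delta$.
\item[(ii)] If $\dist(y,Y)\le\eta\le c\delta$, then $y=\phi(\theta)$ for some $\theta$ with $|\im\theta|\le C\sqrt{\eta\delta}$.
\item[(iii)] If $a,b\in[0,\pi]$, $b-a\ge h$ and $0<h\le\delta$, then $\phi(b)-\phi(a)\ge ch^2/\delta$.
\end{itemize}
\end{lemma}
\begin{proof}
For $a\in[0,\pi]$ and $0\le\re z\le\pi$ we have
\begin{equation}\label{cos}
|\cos z-\cos a|\ge c|z-a|(\sin a+|z-a|).
\end{equation}
Indeed, $|\sin\frac{z+a}2|\ge|\sin\frac{z-a}2|\ge|z-a|/\pi$ and $|\sin\frac{z+a}2|\ge\frac12\sin a$. By Taylor's formula, the reverse of \eqref{cos} holds, with $C$ in place of $c$, whenever $|z-a|\le1$.

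(i) The cosine maps the strip onto the interior of an ellipse with center 0 and major semiaxis $\cosh\delta$. Thus $\cos\theta/\cosh\delta$ lies inside this ellipse and in the open unit disk, which gives all the claims but the last. For the last one we may assume that $a:=\re\theta\in[0,\pi]$. Then $|\cos\phi(\theta)-\cos a|\le C\delta(\sin a+\delta)$, and \eqref{cos} applies.

(ii) Choose $a\in[0,\pi]$ with $|y-\phi(a)|\le\eta$, and $\theta$ with $0\le\re\theta\le\pi$ and $\cos\theta=\cosh\delta\cos y$. Since $\sin\phi(a)\le\sin a+\delta$, we have $|\cos\theta-\cos a|\le C\eta(\sin a+\delta)$. By \eqref{cos}, $|\theta-a|\le C\sqrt{\eta\delta}<\delta$. Moreover $0<\re y<\pi$, because $Y\subset[\delta/2,\pi-\delta/2]$. So $\phi(\theta)=y$.

(iii) On $[0,\pi]$ we have $\phi'(\theta)=\sin\theta/(\sinh^2\delta+\sin^2\theta)^{1/2}\ge0$. This is at least $ch/\delta$ on the middle half of $[a,a+h]$.
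\end{proof}

The next lemma provides a contour on which a combination of hyperbolic cosines is not too small.

\begin{lemma}\label{contour}
Let $\beta\ge1$, $0<\eta\le1/\beta$, and let $Y$ be a compact real interval. Given $s_1<\cdots<s_p$ and real numbers $c_1,\ldots,c_p$, not all zero, put
\[
Q(y):=\sum_{b=1}^pc_b\prod_{a\ne b}\cosh\beta(y-s_a).
\]
Then $Q$ has at most $p-1$ zeros, counted with multiplicity, in $|\im y|\le1/\beta$, and
\begin{equation}\label{coef}
|c_b|\prod_{a\ne b}|s_a-s_b|\le|Q(s_b+\mathrm i\pi/(2\beta))| .
\end{equation}
Moreover, there is $\rho\in[\eta/2,\eta]$ such that, if $\dist(y,Y)=\rho$ and $y'\in\mathbb C$, then
\begin{equation}\label{growth}
|Q(y')|\le\big(C\eta^{-1}e^{3\beta|y-y'|}\big)^{p-1}|Q(y)| .
\end{equation}
\end{lemma}
\begin{proof}
The right side of \eqref{coef} equals $|c_b|\prod_{a\ne b}|\sinh\beta(s_b-s_a)|$. This proves \eqref{coef} and shows that $Q\ne0$. We can write $Q(y)=e^{-(p-1)\beta y}P(w)$, where $w=e^{2\beta y}$ and $\deg P\le p-1$. The map $y\mapsto w$ is injective on the strip, so the claim on the zeros follows.

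Write the nonzero roots of $P$ as $w_l=e^{2\beta z_l}$ with $|\im z_l|\le\pi/(2\beta)$. For $y$ in the strip, $|\im2\beta(z_l-y)|\le\pi+2<2\pi$, and so $|1-w_l/w|\ge c\min\{1,|y-z_l|\}$. With $w'=e^{2\beta y'}$ we get
\[
\frac{|w'-w_l|}{|w-w_l|}\le1+\frac{1+|w'/w|}{|1-w_l/w|}\le\frac{Ce^{2\beta|y-y'|}}{\min\{1,|y-z_l|\}} .
\]
A zero root of $P$ contributes a factor of at most $e^{2\beta|y-y'|}$. Put $\rho_l=\min\{1,\dist(z_l,Y)\}$. If $\dist(y,Y)=\rho\le\eta$, then $\min\{1,|y-z_l|\}\ge|\rho-\rho_l|$. By Chebyshev's theorem on monic polynomials, some $\rho\in[\eta/2,\eta]$ satisfies $\prod_l|\rho-\rho_l|\ge(\eta/8)^{p-1}$. This gives \eqref{growth}.
\end{proof}

Finally, we need a polynomial approximation whose error is controlled locally. The product in the proof follows an idea of Ingham \cite{in}.

\begin{lemma}\label{approx}
Let $1\le\beta\le cn/(r\mu)$ and $0<\delta\le1$. There is a linear operator $V$ from the real even continuous $2\pi$-periodic functions to the cosine polynomials of degree at most $n$, with $V1=1$, that has the following property. If $F$ is analytic in $|\im\theta|<\delta$, then for $|\im\theta|<\delta/2$
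\[
|VF(\theta)-F(\theta)|\le\frac{C^r}{\delta}e^{-n\delta/8}\max_{|\re s|\le\pi,\ |\im s|\le\delta/2}|F(\theta+s)|e^{-4\beta r|\re s|}.
\]
\end{lemma}
\begin{proof}
Let $\mathcal D_q(s)=\sum_{|k|\le q}e^{\mathrm iks}$. For $|\re s|\le\pi$ and $|\im s|\le1$,
\[
|\mathcal D_q(s)|/\mathcal D_q(0)\le e^{q|\im s|}\min\{1,\pi/(q|\re s|)\}.
\]
Define
\[
\Psi(s)=\prod_{l:\ 4\le2^l\le4\beta}\big(\mathcal D_{2^l}(s)/\mathcal D_{2^l}(0)\big)^{r\lceil80\beta2^{-l}\rceil}.
\]
Then $\Psi(0)=1$, and the degree of $\Psi$ is at most $84r\beta\log_2(2\beta)$. This is at most $n/4$ if $c$ is small. For $s$ as above,
\[
|\Psi(s)|\le C^re^{n|\im s|/4}e^{-4\beta r|\re s|}.
\]
This is clear if $|\re s|\le\pi/\beta$. Otherwise $2\pi2^{-l}\le|\re s|\le4\pi2^{-l}$ for an index $l$ of the product, and that factor supplies $2^{-80\beta r2^{-l}}\le e^{-4\beta r|\re s|}$.

With $M=\lfloor n/2\rfloor$, put
\[
VF(\theta)=\frac1{2\pi}\int_{-\pi}^\pi F(\theta+s)\Psi(s)\mathcal D_M(s)\,ds .
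\]
This is a cosine polynomial of degree at most $n$. It is also the $M$th Fourier sum, at $s=0$, of the function $s\mapsto F(\theta+s)\Psi(s)$. Hence $V1=1$. If that function is bounded by $b$ for $|\im s|\le\delta/2$, then its $k$th Fourier coefficient is at most $be^{-|k|\delta/2}$ in modulus. So the error is at most $4b\delta^{-1}e^{-M\delta/2}$, and the bound for $\Psi$ completes the proof.
\end{proof}

\section{Main results}

The first theorem shows that each additional order of total positivity costs a factor of about $n/r$. It also shows that order 2 already makes closeness to the control polygon exponentially expensive.

\begin{theorem}\label{lower}
Let $u$ be an NTP$_r$ basis of $\mathcal P_n$, $2\le r\le n+1$, and let $A$ be its collocation matrix at any $n+1$ nodes. Then:
\begin{itemize}
\item[(i)] $\displaystyle\kappa_\infty(A)\ge\kappa(u)\ge\Big(\frac n{512\,r\mu}\Big)^{r-1}$.
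\item[(ii)] $\displaystyle\kappa_\infty(A)\ge\kappa(u)\ge\frac1{2N}\exp\Big(\frac1{63\,\omega(u)}\Big)$.
\end{itemize}
\end{theorem}
\begin{proof}
Write $\kappa=\kappa(u)$.

(i) Take $J$ from Lemma \ref{choice}, and let $q=\lfloor n/m\rfloor\ge n/(2m)$. For a fixed $x$ with $W_J(x)\neq0$, the polynomial $f=\big((T_q-T_q(x))/2\big)^m$ belongs to $\mathcal P_n$, is bounded by 1 and vanishes at least $m$ times at $x$. Therefore
\[
|T_q'(x)/2|^m=|L_mf(x)|\le\kappa S_m(x).
\]
Take logarithms and means. Lemma \ref{mahler} (i) and Lemma \ref{key} (i), with $D=m\log(2N\kappa)$, give
\[
\kappa^{1/m}\ge\frac n{256\,(m+\log(2N\kappa))}.
\]
If $\kappa>(N/r)^m$, then (i) is obvious. Otherwise $m+\log(2N\kappa)\le m\mu+\mu+\log r\le2r\mu$, and (i) follows.

(ii) Write $\omega=\omega(u)$, take minimizing abscissae $\xi_j$, and let $f(x)=\sin(x/(2\omega))$. The polynomial $\sum_jf(\xi_j)u_j$ differs from $f$ by at most $1/2$. It therefore varies by at least 1 between consecutive extrema of $f$, and so
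\begin{equation}\label{var}
\frac1{2\pi\omega}-2\le\int_{-1/2}^{1/2}\sum_j|u_j'(x)|\,dx .
\end{equation}
Now apply Lemma \ref{choice} with $m=1$ to get $J=\{i\}$ and $D=\log(2N\kappa)>1$. We have $L_1u_j=u_j'-u_ju_i'/u_i$ and $\sum_jL_1u_j=-u_i'/u_i$. Thus $|u_i'/u_i|\le S_1$ and $\sum_j|u_j'|\le2S_1$. Since $\sqrt{1-x^2}/\pi>1/4$ for $|x|\le1/2$, Lemma \ref{key} (ii) bounds the integral in \eqref{var} by $8D$. Hence $1/\omega\le2\pi(8D+2)\le63D$.
\end{proof}

A collocation matrix need not be normal, so a large condition number does not by itself force a small eigenvalue. The next theorem shows that even the geometric mean of the moduli of the eigenvalues is small.

\begin{theorem}\label{det}
Let $u$ be an NTP$_r$ basis of $\mathcal P_n$, $2\le r\le n+1$, and let $A$ be its collocation matrix at any $n+1$ nodes. Then
\[
\lambda_{\min}(A)\le|\det A|^{1/N}\le\Big(\frac{C(r-1)}n\Big)^{(r-1)/4}.
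\]
\end{theorem}
\begin{proof}
Put $\nu=n/m$. Since $|\det A|\le1$, we may assume that $\nu\ge64$. Define
\[
H_k=\sum_{|J|=k}|W_J|,\qquad D=\max\Big\{0,\ -\max_{|J|=m}\mean{\log W_J}\Big\},\qquad X=1+\frac D{m^2}.
\]
We shall see that a small $D$ makes $H_r$ small on the interval, while a large $D$ makes $H_m$ small off the interval.

The sum of the moduli of the maximal minors of a matrix with at most $N$ rows and $N$ columns is at most the product of the 1-norms of its rows. Choose $J$ attaining the inner maximum in $D$. A unit triangular transformation replaces the rows $u^{(k)}/k!$ by the rows $L_ku$, so $H_r\le S_0S_1\cdots S_m$. By Lemma \ref{key} (i) and $k\log(m/k)\le m/e$,
\begin{equation}\label{inner}
\mean{\log H_r}\le\sum_{k=1}^mk\log(64Xm^2/k^2)\le\frac{rm}2(\log X+C).
\end{equation}

Next, apply V. A. Markov's inequality to the polynomials $\sum_j\pm u_j$. For $1\le k<m$ it gives, on $[-1,1]$,
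\[
\sum_j\frac{|u_j^{(k)}|}{k!}\le\frac{T_n^{(k)}(1)}{k!}\le\frac{2^kn^{2k}}{(2k)!}\le(e\nu)^{2m}.
\]
Thus $W_J\le(e\nu)^{2m^2}$ for each of the $\binom Nm\le(e\nu)^{2m}$ sets $J$ with $|J|=m$. With $d=m(N-m)$, Lemma \ref{mahler} (ii) yields
\begin{equation}\label{outer}
\log H_m\big((z+z^{-1})/2\big)\le d\log2+4m^2\log(e\nu)-D/3,\qquad|z|=1/2 .
\end{equation}

Consider distinct complex points $x_i$ with multiplicities $m_i$, where $\sum_im_i=N$. The matrix with rows $u^{(k)}(x_i)/k!$, $0\le k<m_i$, has a determinant of modulus $2^{n(n-1)/2}|\det U|\prod_{i<l}|x_i-x_l|^{m_im_l}$. Laplace's expansion and $\sum_{i<l}m_im_l\le nN/2$ give
\begin{equation}\label{confl}
2^{-n}|\det U|\prod_{i<l}|2(x_i-x_l)|^{m_im_l}\le\prod_iH_{m_i}(x_i).
\end{equation}
Let $q=\lceil\sqrt\nu\,\rceil$ and $p=\lfloor(N-qm)/r\rfloor$. We use the following points, with all random choices independent:
\begin{itemize}
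\item[(a)] $q$ points $(z+z^{-1})/2$ of multiplicity $m$, with $z$ uniform on $|z|=1/2$;
\item[(b)] the $p$ solutions of $T_p(x)=y$, each of multiplicity $r$, with $y$ arcsine distributed;
\item[(c)] $N-qm-pr$ simple, arcsine distributed points.
\end{itemize}

Let us compute the expectation of the logarithm of \eqref{confl}. If $x=(z+1/z)/2$ and $x'=(z'+1/z')/2$, then $2(x-x')=(z-z')(z-1/z')/z$. So, for $z$ uniform on $|z|=\rho$ and $\rho\le|z'|\le1$, the expectation of $\log|2(x-x')|$ is $\log(1/\rho)$. The pairs containing a point of type (a) therefore contribute $\big(qd-\binom q2m^2\big)\log2$. The other pairs containing a point of type (c) contribute 0, and $H_1=1$ at these points. For the points of type (b), the expectation of $\sum_ih(x_i)$ is $p\mean h$ for every integrable $h$, and $\prod_{l\ne i}|2(x_i-x_l)|=|T_p'(x_i)|$. By Lemma \ref{mahler} (i), their mutual pairs contribute at least $\frac12r^2p\log p$.

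Hadamard's inequality for $(T_k(t_i))$ gives $|\det A|\le N^{N/2}|\det U|$. Combining these facts with \eqref{inner} and \eqref{outer}, we obtain
\begin{align*}
\log|\det A|\le{}&\frac N2\log N-\frac{r^2p}2\log p+\frac{Nm}2\log X-\frac{qD}3\\
&+q^2m^2+4qm^2\log(e\nu)+CNm .
\end{align*}
The second line is at most $CNm$, because $q\le2\sqrt\nu$. Also $pr\ge N(1-4/\sqrt\nu)$ and $\nu/4\le N/(2r)\le p\le\nu$. Consequently
\[
\frac{r^2p}2\log p\ge\frac{rN}2\log p-CNm\ge\frac N2\log N+\frac{Nm}2\log\nu-CNm .
\]
Finally, $qD/3\ge Nm(X-1)/(6\sqrt\nu)$. Altogether,
\[
\frac{\log|\det A|}{Nm}\le C-\frac14\log\nu+\Big(\frac12\log\frac X{\sqrt\nu}-\frac X{6\sqrt\nu}\Big).
\]
The expression in parentheses is bounded above by an absolute constant, and the theorem is proved.
\end{proof}

We now construct bases that come close to these bounds. The parameter $\beta$ controls how well the basis functions are localized.

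\begin{theorem}\label{upper}
There is an absolute constant $c_0>0$ with the following property. If $2\le r\le n+1$ and $1\le\beta\le c_0n/(r\mu)$, then $\mathcal P_n$ has a normalized basis $u$ such that:
\begin{itemize}
\item[(i)] All minors of order at most $r$ of its collocation matrices are positive.
\item[(ii)] $\omega(u)\le C/\beta$.
\item[(iii)] Its collocation matrix $A$ at the zeros of $T_{n+1}$ satisfies
\[
1/\sigma_{\min}(A)\le n\big(e^{C\beta}n\mu/r\big)^{2(r-1)} .
\]
\end{itemize}
\end{theorem}
\begin{proof}
Put $\delta=Br\mu/n$ and $\eta=r/(Bn\mu)$, where $B$ is a large absolute constant. We take $c_0\le1/B$ small enough for Lemma \ref{approx}. Then $\beta\delta\le1$, $\eta\le\delta/B^2$ and $\sqrt{\eta\delta}=r/n\le\delta/B$. Until $B$ is fixed, the constants $c$ and $C$ do not depend on it.

Let $\phi$ and $Y$ be as in Lemma \ref{map}. We use three variables, related by $y=\phi(\theta)$ and $x=-\cos\theta=-\cosh\delta\cos y$. In this way $x\in[-1,1]$ increases with $y\in Y$, and polynomials in $x$ are entire functions of $y$. Let $\theta_j=(2j+1)\pi/(2N)$, $t_j=-\cos\theta_j$, $y_j=\phi(\theta_j)$, and
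\[
Z(y)=\sum_{j=0}^n\sech\beta(y-y_j),\qquad v_j(y)=\frac{\sech\beta(y-y_j)}{Z(y)} .
\]
In the strip $\Omega=\{|\im y|\le1/\beta\}$, the number $\cosh\beta(y-y_j)$ has its argument in $[-1,1]$. Its modulus is between $\frac12$ and 1 times its value at $\re y$. Hence
\begin{equation}\label{Z}
\tfrac12Z(\re y)\le|Z(y)|\le2Z(\re y),\qquad y\in\Omega ,
\end{equation}
and each $v_j$ is analytic and has no zeros in $\Omega$.

Let $p_j\in\mathcal P_n$ be given by $p_j(-\cos\theta)=V(v_j\circ\phi)(\theta)$. Then $\sum_jp_j=1$. In an orthonormal basis of $\mathbb R^N$ whose first vector is proportional to $(1,\ldots,1)^T$, the matrix $A_0=(p_j(t_i))$ has the first of the two forms
\[
A_0=\begin{pmatrix}1&a^T\\0&OH\end{pmatrix},\qquad E=\begin{pmatrix}0&0\\0&O\end{pmatrix}.
\]
Here $OH$ is a polar decomposition, with $O$ orthogonal and $H$ positive semidefinite, and the second form defines $E$. Let $e_j\in\mathcal P_n$ take the values $e_j(t_i)=E_{ij}$, where the entries refer to the standard basis. Then $\sum_je_j=0$. The squares of the Lagrange polynomials at the $t_i$ have sum at most 2 on $[-1,1]$, and $\|E\|_2\le1$. So $|e_j|\le\sqrt2$ there, and consequently
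\begin{equation}\label{ej}
|e_j(-\cos\theta)|\le\sqrt2\,e^{n|\im\theta|},\qquad\theta\in\mathbb C .
\end{equation}
We define $u_j=p_j+\varepsilon e_j$, with $0<\varepsilon\le1$ to be chosen. Clearly $\sum_ju_j=1$.

(i) Let $p\le r$ and $j_1<\cdots<j_p$, and let $c_1,\ldots,c_p$ be real and not all zero. With $s_b=y_{j_b}$, take $Q$ and $\rho$ from Lemma \ref{contour}. Put $\Gamma=\{y:\dist(y,Y)=\rho\}$ and
\[
G(y)=\sum_bc_bv_{j_b}(y)=\frac{Q(y)}{Z(y)\prod_a\cosh\beta(y-s_a)} .
\]
By \eqref{growth} and \eqref{Z}, $G$ has no zeros on $\Gamma$ and
\begin{equation}\label{G}
|G(y')|\le(C/\eta)^me^{4\beta r|y-y'|}|G(y)|,\qquad y\in\Gamma,\ y'\in\Omega .
\end{equation}

Fix $y\in\Gamma$. By Lemma \ref{map} (ii), $y=\phi(\theta)$ with $|\im\theta|\le Cr/n<\delta/2$. By Lemma \ref{map} (i), if $|\im s|\le\delta/2$, then $\phi(\theta+s)$ lies in $\Omega$ and within $|\re s|+C\delta$ of $y$. Lemma \ref{approx} for $F=G\circ\phi$ and \eqref{G} give
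\[
\Big|\sum_bc_bp_{j_b}-G\Big|\le(C/\eta)^re^{-n\delta/8}|G|\le\big(CBe^{(2-B/8)\mu}\big)^r|G|\le\tfrac14|G|\quad\text{on }\Gamma ,
\]
provided that $B$ is large enough. We now fix $B$.

To bound the coefficients, apply Lemma \ref{map} (iii) with $h=|a-b|/n$. It gives $|s_a-s_b|\ge c\eta(a-b)^2/r^2$. Since $l!/r^l\ge e^{-r}$ for every $l\ge0$,
\[
\prod_{a\ne b}|s_a-s_b|\ge(c\eta)^{p-1}\Big(\frac{(b-1)!\,(p-b)!}{r^{p-1}}\Big)^2\ge e^{-Cr}\eta^m .
\]
On $\Gamma$ we have $|Q|\le Ne^{C\beta r}|G|$. Therefore \eqref{coef}, \eqref{growth} and \eqref{ej} imply
\[
\Big|\sum_bc_be_{j_b}\Big|\le Ne^{C\beta r}\eta^{-2m}|G|\quad\text{on }\Gamma .
\]
Choose $\varepsilon=\eta^{2m}/(4Ne^{C\beta r})$, with the same $C$. This choice does not depend on $p$, on the indices or on the coefficients, and it gives
\begin{equation}\label{rouche}
\Big|\sum_bc_bu_{j_b}-G\Big|\le\tfrac12|G|\quad\text{on }\Gamma .
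\end{equation}

Let $0\le\tau\le1$. By Rouch\'e's theorem and Lemma \ref{contour}, the function $\sum_bc_b\big((1-\tau)v_{j_b}+\tau u_{j_b}\big)$ has at most $p-1$ zeros in $Y$. Hence no collocation minor of order $p$ of the system $(1-\tau)v+\tau u$ vanishes. For $\tau=0$ these minors are positive, by Cauchy's determinant formula and the identity
\[
\sech\beta(y-s)=\frac{2e^{\beta y}e^{\beta s}}{e^{2\beta y}+e^{2\beta s}} .
\]
By continuity they are positive for $\tau=1$.

(ii) For $p=1$, \eqref{rouche} and the maximum principle give $u_j\le2v_j$ on $Y$. By Lemma \ref{map} (i) and $\beta\delta\le1$, we have $\sech\beta(\phi(\theta)-y_j)\asymp e^{-\beta|\theta-\theta_j|}$ for $0\le\theta\le\pi$. So $Z\asymp N/\beta$ on $Y$, and
\begin{equation}\label{loc}
0<u_j(-\cos\theta)\le C\frac\beta Ne^{-\beta|\theta-\theta_j|},\qquad0\le\theta\le\pi .
\end{equation}
Since $|t_j-x|\le|\theta_j-\theta|$, the choice $\xi_j=t_j$ yields $\omega(u)\le C/\beta$.

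(iii) By \eqref{loc}, the row and column sums of $A=A_0+\varepsilon E$ are at most $C$. Thus $\|a\|_2\le\|A\|_2\le C$. The lower diagonal block of $A$ is $O(H+\varepsilon I)$, whose inverse has norm at most $1/\varepsilon$. So $A$ is nonsingular, which shows that $u$ is a basis, and $\|A^{-1}\|_2\le C/\varepsilon$. Substituting the values of $\varepsilon$ and $\eta$ gives (iii).
\end{proof}

Theorems \ref{det} and \ref{upper} together give the optimal growth for every order, up to absolute constants in the exponent.

\begin{corollary}\label{order}
There are absolute constants $c,C>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $2\le r\le n+1$. If $\chi$ is any of the quantities \eqref{five}, then
\[
\Big(\frac{e(n+1)}r\Big)^{cr}\le\inf\chi(A)\le\Big(\frac{e(n+1)}r\Big)^{Cr},
\]
where $A$ runs over the collocation matrices, at $n+1$ nodes, of all NTP$_r$ bases of $\mathcal P_n$.
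\end{corollary}
\begin{proof}
Let $C_1\ge e$ be an admissible constant in Theorem \ref{det}. If $m\le n/C_1^2$, that theorem and \eqref{norms} give $\log\chi(A)\ge\frac m8\log(n/m)\ge cr\mu$. Otherwise apply the theorem with the lower order $\lfloor n/C_1^2\rfloor+1$, which is at least 2 for large $n$. This gives $\log\chi(A)\ge cN\ge cr\mu$.

If $r\mu\le c_0n$, the upper bound follows from Theorem \ref{upper} with $\beta=1$, from \eqref{norms} and from $\log N\le r\mu$. If $r\mu>c_0n$, take the Bernstein basis at the zeros of $T_{n+1}$. The Bernstein coefficients of $T_k$ in degree $k$ are $\pm\binom{2k}{2j}/\binom kj$. They are bounded by $4^k$, and degree elevation preserves this bound. The interpolant of data bounded by 1 has Chebyshev coefficients bounded by 2. So $\kappa_\infty(A)\le4^{n+1}\le e^{Cr\mu}$, and \eqref{norms} applies again.
\end{proof}

The last corollary adds the requirement that curves stay near their control polygons. For fixed $r$, its two bounds agree up to a constant factor.

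\begin{corollary}\label{local}
There are absolute constants $c,C>0$ and $n_0$ such that, if $n\ge n_0$, $2\le r\le n+1$ and $Cr\mu/n\le\omega\le1$, then
\[
c\Big(r\mu+\frac1\omega\Big)\le\inf\log\kappa_\infty(A)\le C\Big(r\mu+\frac r\omega\Big),
\]
where $A$ runs over the collocation matrices, at $n+1$ nodes, of the NTP$_r$ bases of $\mathcal P_n$ with $\omega(u)\le\omega$.
\end{corollary}
\begin{proof}
By Corollary \ref{order}, $\log\kappa_\infty(A)\ge cr\mu\ge c\log N$. Theorem \ref{lower} (ii) then gives $1/\omega\le C\log\kappa_\infty(A)$, and the lower bound follows. For the upper bound, use \eqref{norms} and Theorem \ref{upper}, with $\beta$ equal to a large absolute multiple of $1/\omega$.
\end{proof}

\section{Examples and further questions}

We first compare the previous results with the extreme orders $r=n+1$ and $r=1$.

\begin{exs}\leavevmode
\begin{itemize}
\item[(a)] Let $u$ be NTP, so that $u=bK$ with $K$ stochastic. Then $\kappa(u)\ge\kappa(b)\ge2^{n-1}$, as the Bernstein coefficients of $T_n$ show. Moreover $\sum_j|u_j'|\le\sum_j|b_j'|\le\sqrt{n/(1-x^2)}$, and \eqref{var} gives $\omega(u)\ge1/(20\sqrt n)$.

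\item[(b)] Let $r=3$, so that monotonicity and convexity are preserved, and let $n$ be large. By Theorems \ref{lower} and \ref{upper}, the least value of $\kappa_\infty$ lies between $c(n/\log n)^2$ and $Cn^{11/2}\log^4n$. If we also ask for $\omega(u)\le n^{-\alpha}$, with $0<\alpha<1$ fixed, then its logarithm is comparable to $n^\alpha$. For $1/2<\alpha<1$ these bases beat both bounds of (a) simultaneously.

\item[(c)] The convex hull property alone costs very little. Put $a_k=(k+1)^{-1/2}+(N-k)^{-1/2}$ for $0\le k\le n$, and
\[
\Phi(\theta)=\Big|\sum_ka_ke^{\mathrm ik\theta}\Big|^2\Big/\sum_ka_k^2,\qquad
u_j(-\cos\theta)=\frac{\Phi(\theta-\theta_j)+\Phi(\theta+\theta_j)}{2N},
\]
with $\theta_j=(2j+1)\pi/(2N)$. This system is nonnegative and normalized. At the zeros of $T_{n+1}$ its collocation matrix is symmetric, with eigenvalues $\sum_ka_ka_{k+l}/\sum_ka_k^2$, $0\le l\le n$. The numerators are at least 1, because $a_ka_{k+l}\ge2/(n-l+2)$. Hence $\kappa_2\le4(1+\log N)$, and the restriction $r\ge2$ in Corollary \ref{order} is necessary. Kernels of this kind occur in the work of A. S. Belov on nonnegative cosine polynomials.
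\end{itemize}
\end{exs}

The bases of Theorem \ref{upper} do not interpolate the end points of the control polygon. This can be corrected by undoing some corner cuttings, which does not increase $\kappa_\infty$ (compare \cite{dp3}).

\begin{rem}
Let $u$ be given by Theorem \ref{upper} for the order $r+2$. Put $\hat u_j=u_j/u_j(-1)$, $z_0=\hat u_0$ and $z_j=\hat u_j-\hat u_{j-1}$ for $j\ge1$. Consider a minor of $z$ of order at most $r+1$, with consecutive columns and nodes in $(-1,1]$. It equals a minor of $\hat u$, either of the same order or with the additional node $-1$, and so it is positive. By Fekete's criterion (see Chapter 2 of \cite{k}), the same is true for arbitrary columns.

Repeat this step symmetrically at $x=1$ and normalize. We get $u=\tilde uK$, where $K$ is stochastic and totally positive, $\tilde u$ is NTP$_r$, and $\tilde u_0(-1)=\tilde u_n(1)=1$. The new collocation matrix satisfies $\tilde A^{-1}=KA^{-1}$, so $\kappa_\infty(\tilde A)\le\kappa_\infty(A)$. The abscissae $K\xi$ show that $\omega(\tilde u)\le\omega(u)$. Since the Bernstein basis also interpolates the end points, Corollaries \ref{order} and \ref{local} remain true, with other constants, when endpoint interpolation is required.
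\end{rem}

The minimal eigenvalue is of interest partly because it governs progressive iterative approximation, whose convergence factor is the spectral radius of $I-A$ (see \cite{dp1}).

\begin{rem}
That spectral radius is at least $1-\lambda_{\min}(A)$, with equality if the spectrum is positive. A positive spectrum can always be arranged. Given an NTP$_r$ basis $u$ with square collocation matrix $A$, let $\Delta$ be the diagonal matrix of the column sums of $A$. By the Cauchy--Binet formula, $u\Delta^{-1}A^T$ is again an NTP$_r$ basis. Its collocation matrix $A\Delta^{-1}A^T$ is symmetric, with eigenvalues in $[\sigma_{\min}(A)^2/N,1]$. So, under the assumptions of Corollary \ref{order}, the best convergence factor lies between $1-e^{-cr\mu}$ and $1-e^{-Cr\mu}$. For fixed $r$, a number of iterations polynomial in $n$ then suffices for each correct digit.
\end{rem}

Several questions remain. For fixed $r\ge2$ we have not determined the exact exponent of $n$ in the least value of $\kappa_\infty$: our bounds give $r-1$ from below and $2r-1/2$ from above. In Corollary \ref{local} we do not know how the coefficient of $1/\omega$ depends on $r$. Our constants are large, so the results do not say from which degree the new bases are better than the Bernstein basis. Finally, the estimates of Lemma \ref{key} do not involve the degree, and it would be interesting to know whether Corollary \ref{order} has an analogue for splines of degree $n$ that is uniform in the knots.

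\begin{thebibliography}{99}

\bibitem{bo} R. P. Boas, \emph{Signs of derivatives and analytic behavior}, Amer. Math. Monthly, 78 (1971), pp. 1085--1093.

\bibitem{ca} J. M. Carnicer, \emph{Sign consistency and shape properties}, in Mathematical Methods for Curves and Surfaces II, Vanderbilt University Press, Nashville, 1998, pp. 41--48.

\bibitem{cgp} J. M. Carnicer, M. Garc\'ia-Esnaola and J. M. Pe\~na, \emph{Convexity of rational curves and total positivity}, J. Comput. Appl. Math., 71 (1996), pp. 365--382.

\bibitem{cp1} J. M. Carnicer and J. M. Pe\~na, \emph{Shape preserving representations and optimality of the Bernstein basis}, Adv. Comput. Math., 1 (1993), pp. 173--196.

\bibitem{cp2} J. M. Carnicer and J. M. Pe\~na, \emph{Totally positive bases for shape preserving curve design and optimality of B-splines}, Comput. Aided Geom. Design, 11 (1994), pp. 633--654.

\bibitem{dop} J. Delgado, H. Orera and J. M. Pe\~na, \emph{Optimal properties of tensor product of B-bases}, Appl. Math. Lett., 121 (2021), 107473.

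\bibitem{dp1} J. Delgado and J. M. Pe\~na, \emph{Progressive iterative approximation and bases with the fastest convergence rates}, Comput. Aided Geom. Design, 24 (2007), pp. 10--18.

\bibitem{dp2} J. Delgado and J. M. Pe\~na, \emph{Optimal conditioning of Bernstein collocation matrices}, SIAM J. Matrix Anal. Appl., 31 (2009), pp. 990--996.

\bibitem{dp3} J. Delgado and J. M. Pe\~na, \emph{Extremal and optimal properties of B-bases collocation matrices}, arXiv:1901.09768, 2019.

\bibitem{fo} S. Foucart, \emph{On the best conditioned bases of quadratic polynomials}, J. Approx. Theory, 130 (2004), pp. 46--56.

\bibitem{in} A. E. Ingham, \emph{A note on Fourier transforms}, J. London Math. Soc., 9 (1934), pp. 29--32.

\bibitem{k} S. Karlin, \emph{Total Positivity, Vol. I}, Stanford University Press, Stanford, 1968.

\bibitem{kt} D. Kosloff and H. Tal-Ezer, \emph{A modified Chebyshev pseudospectral method with an $O(N^{-1})$ time step restriction}, J. Comput. Phys., 104 (1993), pp. 457--469.

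\bibitem{ly} T. Lyche, \emph{A note on the condition numbers of the B-spline bases}, J. Approx. Theory, 22 (1978), pp. 202--205.

\bibitem{po} G. P\'olya, \emph{On the mean-value theorem corresponding to a given linear homogeneous differential equation}, Trans. Amer. Math. Soc., 24 (1922), pp. 312--324.

\bibitem{ri} T. J. Rivlin, \emph{Chebyshev Polynomials}, 2nd ed., Wiley, New York, 1990.

\end{thebibliography}
\end{document}
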